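# ESTIMATING INTEGRAL FUNCTIONALS OF A DENSITY AND ITS DERIVATIVES: THE FIRST $d+1$ VARIATIONS DECIDE THE RATE

Claude

*Autonomous unpublished manuscript*

> We study the estimation of $T(f)=\int\varphi(x,f,\nabla f,\dots,\nabla^kf)\,dx$, where $\varphi$ is any $C^\infty$ function for which $T$ is not affine. Here $f$ is a density, or a finite family of densities, on the $d$-dimensional torus. It is bounded away from zero and lies in a sufficiently large Hölder–Zygmund class of known regularity $s$. The difficulty of the problem is governed by the differential orders $N_2,\dots,N_{d+1}$ of the variations of $T$. If $ms>N_m$ for $2\le m\le d+1$, the minimax rate is $n^{-1/2}+\max_{2\le m\le d+1}n^{-m(ms-N_m)/(2ms+(m-1)d)}$. Otherwise no estimator is uniformly consistent. Thus in dimension one the quadratic term always decides the rate. In dimension $d$, each order from $2$ to $d+1$ decides it in turn for $\int f\det\nabla^2f$. The rate $n^{-1/2}$ is attainable if and only if $s\ge N_2+d/4$.

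*Key words and phrases.* Minimax estimation, integral functionals, Euler–Lagrange expression, null Lagrangian, higher-order bias correction.

## 1. Introduction

Suppose that $n$ independent observations are drawn from a density $f$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We know that $f$ has regularity $s$ and is bounded away from zero, and we wish to estimate
$$T(f)=\int\varphi\big(x,f(x),\nabla f(x),\dots,\nabla^kf(x)\big)\,dx .\tag{1}$$
Our purpose is to find the minimax rate for every $C^\infty$ function $\varphi$.

For $d=1$, Bickel and Ritov (1988) treated $\int(f^{(k)})^2$. Birgé and Massart (1995) took up the general form (1). They attained the rate $n^{-1/2}$ for $s\ge2k+1/4$, proved the lower bound $n^{-4(s-k)/(4s+1)}$ for nondegenerate $\varphi$, and gave some multidimensional extensions. Laurent (1996, 1997) constructed efficient estimators and reached this lower bound for $k\ge1$. Kerkyacharian and Picard (1996) reached it for $k=0$, by showing that $\int f^3$ is no harder to estimate than $\int f^2$.

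The rate $n^{-1/2}+n^{-4s/(4s+d)}$ has since been obtained for integer powers by Tchetgen, Li, Robins and van der Vaart (2008), and for a class of possibly nonlocal functionals by Chaubet and Divol (2025). Adaptation is studied in Mukherjee, Tchetgen Tchetgen and Robins (2015). Slower rates are known for nonsmooth integrands [Lepski, Nemirovski and Spokoiny (1999), Han, Jiao, Weissman and Wu (2020)].

For smooth $\varphi$, these results suggest a rule: the functional is exactly as hard as its quadratic Taylor term. We show that this rule is a one-dimensional phenomenon, and we find what replaces it.

To $T$ we attach integers $N_m$, the differential orders of its variations (Definition 1). In particular, $N_2$ is the order of the Euler–Lagrange equation of $T$. Assume that $T$ is not affine, that $s$ is known, and that the Hölder–Zygmund class is large enough. Put $s_0=\max_{2\le m\le d+1}N_m/m$. Theorems 1 and 2 show that uniformly consistent estimation is impossible for $s\le s_0$, and that for $s>s_0$ the minimax root mean squared error has exact order
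$$n^{-1/2}+\max_{2\le m\le d+1}n^{-\frac{m(ms-N_m)}{2ms+(m-1)d}}.\tag{2}$$

Four points deserve comment.

1. No nondegeneracy condition is imposed and no logarithm is lost. Functionals of several densities are included, and so are the values $s_0<s\le k$, for which the integrand in (1) need not exist.
2. Variations of order greater than $d+1$ never matter. The reason is algebraic (Proposition 1). For $d=1$, this explains why the cubic term of Kerkyacharian and Picard costs nothing.
3. The number $d+1$ cannot be lowered. For $\int f\det\nabla^2f$, every term of (2) is dominant on some interval of values of $s$. For $d\ge2$, the total mean curvature of the graph of $f$ also has a cubic regime.
4. The threshold for the rate $n^{-1/2}$ is always $s=N_2+d/4$. Above it, our estimator is asymptotically normal with the efficient variance.

Several ingredients have earlier sources. Expansion around a pilot estimate is the method of Birgé and Massart. Estimating only selected interactions between resolution levels is the idea of Kerkyacharian and Picard, developed further by Robins, Li, Tchetgen and van der Vaart (2008). The critical frequency that we attach to order $m$ appears in Lepski, Nemirovski and Spokoiny (1999), for even $L_m$ norms. Our Hellinger bound is a variant of those of Birgé and Massart (1995) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Proposition 1 is in the spirit of the structure theory of null and degenerate Lagrangians [Anderson and Duchamp (1980), Ball, Currie and Olver (1981)]. Continuity of determinants below the classical regularity is studied by Brezis and Nguyen (2011) and Baer and Jerison (2015).

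Section 2 contains the algebraic and analytic tools. The estimator is built in Section 3, and the lower bounds are proved in Section 4. Sections 5 and 6 give examples and extensions. Three computations are deferred to the Appendix.

## 2. Variations and Besov spaces

From now on $f=(f_1,\dots,f_q)$ is a vector of densities, and we observe $q$ independent samples of size $n$, one from each. For $v=(a,\alpha)$, with $1\le a\le q$ and $\alpha\in\mathbb N^d$, write $|v|=|\alpha|$ and $D^vf=\partial^\alpha f_a$. Let $Df=(D^vf)_v$.

The integrand $\varphi(x,z)$ is a $C^\infty$ function of $x\in\mathbb T^d$ and $z=(z_v)_{|v|\le k}$. The variables of order zero range over $(0,\infty)$ and the others over $\mathbb R$. For smooth positive $f$ we set $T(f)=\int\varphi(x,Df)$.

### 2.1. Algebraic properties of the variations

Integration by parts gives $T'(f)[u]=\sum_a\int u_a\,\mathcal E_a(x,Df)$, where
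$$\mathcal E_a=\sum_{|\alpha|\le k}\Big(-\frac{d}{dx}\Big)^{\alpha}\frac{\partial\varphi}{\partial z_{(a,\alpha)}}$$
is the Euler–Lagrange expression and $d/dx$ is the total derivative. It is a smooth function of $x$ and $(z_v)_{|v|\le2k}$. Let $\mathcal E_{a;v_2\dots v_m}$ be its partial derivative with respect to $z_{v_2},\dots,z_{v_m}$. The $m$th variation of $T$ is the symmetric form
$$T^{(m)}(f)[u^1,\dots,u^m]=\sum_{a}\sum_{v_2,\dots,v_m}\int\mathcal E_{a;v_2\dots v_m}(x,Df)\;u^1_a\prod_{l=2}^mD^{v_l}u^l .\tag{3}$$

**Definition 1.** The tuple $(v_2,\dots,v_m)$ is *active* if $\mathcal E_{a;v_2\dots v_m}\not\equiv0$ for some $a$. Its *weight* is $|v_2|+\dots+|v_m|$. For $m\ge2$, $N_m$ is the largest weight of an active tuple $(v_2,\dots,v_m)$, with $N_m=-\infty$ if there is none. We put
$$N_1=0,\qquad s_0=\max_{2\le m\le d+1}N_m/m .$$

We assume throughout that $T$ is not affine, which means $N_2\ge0$. Two properties are immediate.

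(i) Every subtuple of an active tuple is active.

(ii) $\mathcal E$ depends only on the variables of order at most $N_2$, and $N_m\le(m-1)N_2$.

Now fix $m\ge2$ with $N_m\ge0$, components $a_1,\dots,a_m$ and a smooth positive $f$. Define the symbol
$$\Lambda_x(\xi_2,\dots,\xi_m)=\sum_{|\alpha_2|+\dots+|\alpha_m|=N_m}\mathcal E_{a_1;(a_2,\alpha_2)\dots(a_m,\alpha_m)}(x,Df(x))\,\xi_2^{\alpha_2}\cdots\xi_m^{\alpha_m}.$$
Every point of the domain of $\mathcal E$ has the form $(x,Df(x))$. So we may choose $f$, $x$ and the components so that $\Lambda_x\ne0$.

Take $\xi_1,\dots,\xi_m\in\mathbb Z^d$ with sum zero, and an integer $\lambda$. Let $u^l$ have $\exp(2\pi i\lambda\xi_l\cdot x)$ in component $a_l$ and zero elsewhere, and multiply $u^1$ by a smooth function $\omega$. By (3), extended by complex multilinearity,
$$\lim_{\lambda\to\infty}(2\pi i\lambda)^{-N_m}T^{(m)}(f)[u^1,\dots,u^m]=\int\omega(x)\Lambda_x(\xi_2,\dots,\xi_m)\,dx.\tag{4}$$
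Direct differentiation of (1) shows that this variation is $O(\lambda^{mk})$. By symmetry, the limit may also be computed with $u^2$ in the first slot of (3); derivatives falling on $\omega$ then give terms of lower order. Since $\omega$ is arbitrary and a polynomial is determined by its values at integer points, we obtain two more properties.

(iii) $N_m\le mk$. In particular, $s_0\le k$.

(iv) If $\xi_1+\dots+\xi_m=0$, then $\Lambda_x(\xi_2,\xi_3,\dots,\xi_m)=\Lambda_x'(\xi_1,\xi_3,\dots,\xi_m)$, where $\Lambda'$ is the symbol with $a_1$ and $a_2$ exchanged.

**Proposition 1.** *If $m\ge d+2$, then $N_m/m\le N_{m-1}/(m-1)$.*

*Proof.* We may assume $N_m\ge0$. Put $\nu=N_m-N_{m-1}$. The claim is that $m\nu\le N_m$, so we may also assume $\nu>0$. By (i), every entry of an active tuple $(v_2,\dots,v_m)$ of weight $N_m$ has order at least $\nu$. Thus every monomial of $\Lambda_x$ or $\Lambda'_x$ has degree at least $\nu$ in each of its vector arguments.

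Take $\Lambda_x\neq0$. Choose $\eta_2,\dots,\eta_m\in\mathbb R^d$ such that $\Lambda_x(\eta_2,\dots,\eta_m)\ne0$ and any $d$ of them are linearly independent. Then
$$\Lambda_x(t_2\eta_2,\dots,t_m\eta_m)=(t_2\cdots t_m)^\nu P(t),$$
where $P$ is a nonzero polynomial of degree $N_m-(m-1)\nu$.

Since $m-1\ge d+1$, each $\eta_l$ is a linear combination of the others. The subspace $\{t:\sum_lt_l\eta_l=0\}$ therefore lies in no coordinate hyperplane, and it contains a point $t^*$ with no zero coordinate. Near $t^*$, we have $\xi_1=-\sum_lt_l\eta_l=O(|t-t^*|)$. By (iv), $P(t)=O(|t-t^*|^\nu)$.

A nonzero polynomial cannot vanish to an order greater than its degree. Hence $\nu\le N_m-(m-1)\nu$. $\square$

It follows that $N_m\le ms_0$ for all $m$. A tuple of $l$ variables of order greater than $s_0$ has weight at least $l(\lfloor s_0\rfloor+1)$, which exceeds $(l+1)s_0$ for large $l$. Such a tuple is not active. This proves:

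(v) $\mathcal E$ is a polynomial in the variables of order greater than $s_0$, with coefficients smooth in $x$ and in the remaining variables.

For $s>0$ and $m\ge1$, set
$$\gamma_m=ms-N_m,\qquad b_m=2s+d-\frac dm,\qquad\beta_m=\frac{\gamma_m}{b_m},\qquad\beta=\min_{1\le m\le d+1}\beta_m.$$
Then $\beta_1=1/2$, and (2) is of order $n^{-\beta}$.

Suppose $s>s_0$. We have $\beta_m=(s-N_m/m)\,(m/b_m)$, and $m/b_m$ increases for $m\ge2$. Proposition 1 thus gives
$$\beta_m\ge\beta_{d+1}\qquad\text{for all }m\ge d+1.\tag{5}$$
We also use $\theta=\min(3/4,\beta_2,\dots,\beta_{d+1})>0$. Then $\beta=\min(1/2,\theta)$, and $\gamma_m\ge\theta b_m$ for every $m\ge2$. Finally, let $c_1=b_1=2s$ and $c_l=b_l-b_{l-1}>0$ for $l\ge2$.

### 2.2. Dyadic blocks and Besov spaces

Fix a smooth radial function $\chi$, nonincreasing in $|\xi|$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. Let $S_j$ be the Fourier multiplier with symbol $\chi(2^{-j}\xi)$. Put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. The norm of $B^s_{\infty\infty}$ is
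$$\|f\|_{(s)}=\sup_{j\ge0}2^{js}\|\Delta_jf\|_\infty.$$
For noninteger $s$ it is equivalent to the Hölder norm. For $M>1$, our class is
$$\mathcal F_s(M)=\Big\{f:\ \int f_a=1,\quad f_a\ge1/M,\quad\|f_a\|_{(s)}\le M\quad\text{for all }a\Big\}.$$

Constants $C,c>0$ may change from line to line and may depend on $\varphi,s,d,q,M$. They never depend on $n$, on resolution levels or on $f\in\mathcal F_s(M)$. We use Bernstein's inequality: $\|\partial^\alpha u\|_\infty\le C2^{j|\alpha|}\|u\|_\infty$ when $u$ has spectrum in $\{|\xi|\le2^{j+1}\}$.

For $j\ge1$, call $g$ *$j$-admissible* if it has spectrum in this set, its components are at least $1/(2M)$, and $\|g-S_jf\|_\infty\le C_02^{-js}$ for some $f\in\mathcal F_s(M)$. Here $C_0$ is a fixed large constant. Summing Bernstein's inequality over the levels gives, for such $g$,
$$\|D^vg\|_\infty\le C\quad(|v|<s),\qquad\|D^vg\|_\infty\le Cj\,2^{j(|v|-s)}\quad(s\le|v|\le2k).\tag{6}$$

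**Lemma 1.** *Let $s>s_0$ and let $g$ be $j$-admissible. Then*
$$\|\mathcal E_a(\cdot,Dg)\|_\infty\le C2^{js(1-2\beta)}.\tag{7}$$
*Moreover, for fixed $m\ge2$ and integers $j_1=j_2\ge j_3\ge\dots\ge j_m\ge j$, with the convention $|v_1|=0$,*
$$\|\mathcal E_{a;v_2\dots v_m}(\cdot,Dg)\|_\infty\prod_{l=1}^m2^{j_l(|v_l|-s)}\le CA(\mathbf j),\qquad A(\mathbf j):=2^{-\theta\sum_{l=1}^mc_lj_l}.\tag{8}$$

*Proof.* Using (v), expand $\mathcal E_{a;v_2\dots v_m}$ in monomials $z_{v_{m+1}}\cdots z_{v_p}$, $p\ge m$, in the variables of order at least $s$. By (6), the other variables stay in a compact set, so the coefficients are bounded. A coefficient vanishes unless $(v_2,\dots,v_p)$ is active.

Put $j_l=j$ for $m<l\le p$, and $j_{p+1}=0$. By (6), the monomial contributes at most $Cj^{p-m}2^{-\Sigma}$ to the left side of (8), where
$$\Sigma=\sum_{l=1}^pj_l(s-|v_l|)=\sum_{l=1}^p(j_l-j_{l+1})\big(ls-|v_2|-\dots-|v_l|\big).$$
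The term $l=1$ of the last sum vanishes. For $l\ge2$, property (i) shows that the last bracket is at least $\gamma_l\ge\theta b_l$. Hence
$$\Sigma\ge\theta\sum_{l=1}^p(j_l-j_{l+1})b_l=\theta\sum_{l=1}^mc_lj_l+\theta(b_p-b_m)j .$$
When $p>m$, the last term absorbs the factor $j^{p-m}$. This proves (8).

For (7), make the same computation with $m=1$ and $j_1=j$. The constant monomial contributes $C2^{-js}$ to $2^{-js}\|\mathcal E_a(\cdot,Dg)\|_\infty$, and every other monomial contributes at most $C2^{-2\theta sj}$. $\square$

For $f\in\mathcal F_s(M)$ and $j$ larger than a constant, the segment from $S_{j-1}f$ to $S_jf$ consists of $j$-admissible functions. By (7), $|T(S_jf)-T(S_{j-1}f)|\le C2^{-2\beta sj}$. So for $s>s_0$ we may define $T(f)=\lim_jT(S_jf)$ on the whole class. This functional is bounded, and for large $J$
$$|T(f)-T(S_Jf)|\le C2^{-2\beta sJ}.\tag{9}$$
The definition agrees with (1) whenever $f\in C^k$, and in particular whenever $s>k$.

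## 3. Estimation of the functional

In this section $s>s_0$ and $n$ is large. For the remaining values of $n$, the estimator $0$ suffices.

*Pilot.* Let $\mu^0$ be the vector of empirical measures of the first $n_0=\lceil\sqrt n\rceil$ observations of each sample. Let $j_0$ be the largest integer with $2^{j_0(s+d)}\le n^{1/8}$, and set
$$g=S_{j_0}\mu^0,\qquad J=\Big\lceil\frac{\log_2n}{2\beta s}\Big\rceil .$$
We decompose
$$u:=S_Jf-g=\sum_{j=j_0}^Ju_j,\qquad u_{j_0}=S_{j_0}f-g,\qquad u_j=\Delta_jf\quad(j>j_0).$$

*Linear term.* Let $\mu$ be the vector of empirical measures of the other $n-n_0$ observations of each sample. We estimate $T'(g)[u]$ by $\hat L=T'(g)[S_J\mu-g]$.

*Terms of order $m\ge2$.* Let $\mathbf j=(j_2,\dots,j_m)$ range over $J\ge j_2\ge\dots\ge j_m\ge j_0$, and put $j_1=j_2$. For a list of integers, let $\pi(\cdot)$ be the product of the factorials of the multiplicities of its values. By symmetry,
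$$\frac1{m!}T^{(m)}(g)[u,\dots,u]=\sum_{\mathbf j}B_m(\mathbf j),$$
where
$$B_m(\mathbf j)=T^{(m)}(g)[w_{\mathbf j},u_{j_2},\dots,u_{j_m}],\qquad w_{\mathbf j}=\sum_{j=j_2}^J\frac{u_j}{\pi(j,j_2,\dots,j_m)}.$$
Each argument of $B_m(\mathbf j)$ is an affine function of $f$. Form $m$ disjoint groups, each containing $\lfloor(n-n_0)/m\rfloor$ nonpilot observations from every sample. In the $l$th argument, replace $f$ by the empirical measures of the $l$th group. This defines $\hat B_m(\mathbf j)$.

To decide which blocks are worth estimating, put
$$\rho_r(\mathbf j)=n^{-r/2}\,2^{\,sj_1+(s+d/2)(j_2+\dots+j_r)},\qquad1\le r\le m.$$
A block is *retained* if $\max_r\rho_r(\mathbf j)\le1$.

**Definition 2.** Let $Q$ be the fixed integer chosen in Section 3.1. If all components of $g$ are at least $1/(2M)$, the *multiscale estimator* $\hat T$ is
$$T(g)+\hat L+\sum_{m=2}^Q\ \sum_{\mathbf j\text{ retained}}\hat B_m(\mathbf j),$$
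truncated at $\pm(1+\sup_{\mathcal F_s(M)}|T|)$. Otherwise $\hat T=0$.

**Theorem 1.** *Let $\varphi$ be $C^\infty$, with $T$ not affine. For $s>s_0$ and $M>1$,*
$$\sup_{f\in\mathcal F_s(M)}\mathbb E_f\big(\hat T-T(f)\big)^2\le Cn^{-2\beta}.$$
*If $s>N_2+d/4$, then for each $f\in\mathcal F_s(M)$, $\sqrt n(\hat T-T(f))$ converges in law to a centered normal variable with variance $\sum_a\operatorname{Var}\mathcal E_a(X_a,Df(X_a))$, where $X_a$ has density $f_a$.*

The limiting variance is that of the gradient of $T$, which is the usual information bound. The proof has three steps.

### 3.1. The pilot and the Taylor remainder

Let $\Omega$ be the event that all Fourier coefficients of $\mu^0$ with $|\xi|\le2^{j_0+1}$ are within $n^{-1/8}$ of those of $f$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le Cn^{1/8}\exp(-cn^{1/4})$. Since $\hat T$ and $T$ are bounded, $\Omega^c$ is negligible.

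On $\Omega$, we have $\|u_{j_0}\|_\infty\le C2^{j_0d}n^{-1/8}\le C2^{-j_0s}$. So $g$ is $j_0$-admissible, and
$$\|D^vu_j\|_\infty\le C2^{j(|v|-s)},\qquad\|w_{\mathbf j}\|_\infty\le C2^{-j_1s}.\tag{10}$$
From now on we condition on a pilot sample in $\Omega$. Truncation can only reduce the error.

By (10), there is $\eta>0$ such that $\|D^vu\|_\infty\le Cn^{-\eta}$ for $|v|<s$. For $s\le|v|\le2k$, both $D^vu$ and $D^vg$ are bounded by $C2^{2kJ}$, and hence by a fixed power of $n$.

Let $p_0$ be the degree of $\mathcal E$ in the variables of order at least $s$. Expand $T^{(Q+1)}(g+tu)[u,\dots,u]$, $0\le t\le1$, by (3) and (v). Each term has a bounded coefficient, at most $p_0$ factors of order at least $s$, and at least $Q+1-p_0$ factors $D^vu$ with $|v|<s$. It is therefore at most $C2^{2kJp_0}n^{-\eta(Q+1-p_0)}$. Choose $Q$ so that this is $O(1/n)$. Together with (9), this gives
$$T(f)=T(g)+T'(g)[u]+\sum_{m=2}^Q\sum_{\mathbf j}B_m(\mathbf j)+O(1/n).\tag{11}$$

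### 3.2. The risk bound

The statistic $\hat L$ is unbiased for $T'(g)[u]$. By (7), and since $2^{j_0s}\le\sqrt n$, its standard deviation is at most
$$Cn^{-1/2}2^{j_0s(1-2\beta)}\le Cn^{-\beta}.$$

By Lemma 2 of the Appendix, every block, retained or not, contributes at most $CA(\mathbf j)\sum_r\min(1,\rho_r(\mathbf j))$ to the root mean squared error. By Minkowski's inequality and Lemma 3, all the blocks together contribute at most
$$Cn^{-\theta}+Cn^{-\beta}2^{-\theta c_2j_0}.\tag{12}$$
Since $\theta\ge\beta$, the first assertion follows from (11).

### 3.3. The case $s>N_2+d/4$

For $m\ge2$,
$$\beta_m\ge\frac12\iff s\ge\frac{N_m}{m-1}+\frac d{2m},\tag{13}$$
and the same equivalence holds with strict inequalities. By (ii), $s>N_2+d/4$ implies $\theta>1/2$. Thus (12) is $o(n^{-1/2})$, and
$$\hat T-T(f)=\sum_a\int S_J\big[\mathcal E_a(\cdot,Dg)\big]\,(d\mu_a-f_a\,dx)+o_P(n^{-1/2}).$$
On $\Omega$, $g\to f$ in $C^{N_2}$, because $N_2<s$. By (ii), the integrand converges in $L_2$ to $\mathcal E_a(\cdot,Df)$. It is independent of $\mu$, so replacing it by its limit costs $o_P(n^{-1/2})$. Since $n_0=o(n)$, the central limit theorem finishes the proof. $\square$

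## 4. Lower bounds

Let $R_n$ be the infimum over all estimators $\tilde T$ of $\sup_f\{\mathbb E_f(\tilde T-T(f))^2\}^{1/2}$, where $f$ ranges over the $C^\infty$ members of $\mathcal F_s(M)$. This is meaningful for every $s>0$.

**Theorem 2.** *Let $\varphi$ be $C^\infty$, with $T$ not affine, and let $s>0$. There is $M_0$ such that, for $M>M_0$ and all $n$:*

(a) *$R_n\ge c$ if $s\le s_0$;*

(b) *$R_n\ge cn^{-\beta}$ if $s>s_0$.*

*If $\varphi$ is real analytic, one may take $M_0=1$.*

Combining the two theorems with (13) and (ii) gives the result announced in the Introduction.

**Corollary 1.** *Under the assumptions of Theorem 2, with $M>M_0$, uniformly consistent estimation is possible if and only if $s>s_0$. In that case the minimax root mean squared error has the order (2). This order is $n^{-1/2}$ if and only if $s\ge N_2+d/4$.*

One construction serves for all cases of Theorem 2. Since $R_n$ is nonincreasing, it suffices to consider large $n$.

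### 4.1. The perturbations

Suppose that $s\ge s_0$, and that $m\ge2$ satisfies
$$N_m\ge0,\qquad\gamma_p\ge\gamma_m\quad\text{for all }p>m.\tag{14}$$
Choose $a$, a tuple $(v_2,\dots,v_m)$ of weight $N_m$, and a point $(x_0,z_0)$ at which $\mathcal E_{a;v_2\dots v_m}\ne0$. Choose a vector $f^0$ of smooth positive densities with $Df^0(x_0)=z_0$. For large $M$, its components have minimum greater than $1/M$ and norm less than $M$.

If $\varphi$ is analytic, the possible points $(x_0,z_0)$ are dense. We may then take $f^0$ arbitrarily close to the vector of uniform densities, so any $M>1$ will do.

There exist $\psi^1,\dots,\psi^m\in C_c^\infty((0,1)^d;\mathbb R^q)$, each with integral zero, such that
$$\int\psi^1\cdot\Psi=1,\qquad\Psi_{a'}:=\sum_{|v_2'|+\dots+|v_m'|=N_m}\mathcal E_{a';v'_2\dots v'_m}(x_0,z_0)\prod_{l=2}^mD^{v_l'}\psi^l.\tag{15}$$
Indeed, for $l\ge2$, prescribe that $D^{v_l}\psi^l=1$ at the center of the cube and that all other $D^v\psi^l$ vanish there. Adjust the integral away from the center. Then $\Psi$ is nonzero and compactly supported, hence nonconstant, and $\psi^1$ can be chosen.

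Divide the torus into cubes of side $1/\lambda$, with $\lambda$ a large integer. Keep the cubes $I$ contained in the ball of center $x_0$ and small fixed radius $r_0$. Their number is of order $\lambda^d$. Let $\psi_I^l$ be $\psi^l$ transported to $I$ by translation and dilation. For a small constant $\kappa$, put
$$\delta=\kappa\lambda^{-s},\qquad h_{I,t}=\delta\sum_{l=1}^mt_l\psi^l_I\quad(t\in[-1,1]^m),\qquad f_\varepsilon=f^0+\sum_Ih_{I,\varepsilon_I},$$
where $\varepsilon_I\in\{-1,1\}^m$.

We have $\|D^v(f_\varepsilon-f^0)\|_\infty\le C\kappa\lambda^{|v|-s}$. For a fixed integer $l>s$, this gives
$$\|\Delta_j(f_\varepsilon-f^0)\|_\infty\le C\kappa\lambda^{-s}\min\{1,(\lambda2^{-j})^l\}\le C\kappa2^{-js}.$$
Hence $f_\varepsilon\in\mathcal F_s(M)$ for small $\kappa$. Since the supports are disjoint,
$$T(f_\varepsilon)=T(f^0)+\sum_IG_I(\varepsilon_I),\qquad G_I(t)=T(f^0+h_{I,t})-T(f^0).$$

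We evaluate the derivatives of $G_I$ by (3). Using (v), expand each coefficient in the increments $D^vh_{I,t}$ of order $|v|>s_0$. The other increments are $O(\kappa)$. A resulting term that contains $p$ perturbation factors in all vanishes unless its tuple is active. It is therefore $O(\kappa^p\lambda^{-d-\gamma_p})$. Applied to the first derivatives, this gives
$$|G_I(t)|\le C\lambda^{-d}\max_{p}\lambda^{-\gamma_p},\tag{16}$$
where $p$ ranges over a finite set of positive integers.

For the mixed derivative of order $m$, the terms with $p>m$ are $O(\kappa^{m+1}\lambda^{-d-\gamma_m})$, by (14). The terms with $p=m$ and weight less than $N_m$ are $O(\kappa^m\lambda^{-d-\gamma_m-1})$. In the remaining terms, the coefficients are within $O(\kappa+r_0)$ of their values at $(x_0,z_0)$. By (15),
$$\partial_{t_1}\cdots\partial_{t_m}G_I(t)=\kappa^m\lambda^{-d-\gamma_m}\{1+O(\kappa+r_0+1/\lambda)\}.$$
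Take $\kappa$ and $r_0$ small and $\lambda$ large, so that the last factor is at least $1/2$.

Under the prior $\Pi_\pm$, let the $\varepsilon_I$ be independent and uniform on the sign vectors whose coordinates have product $\pm1$. Let $\tau_\pm$ be the prior mean of $T(f_\varepsilon)$. Then
$$\tau_+-\tau_-=2^{1-m}\sum_I\int_{[-1,1]^m}\partial_{t_1}\cdots\partial_{t_m}G_I(t)\,dt\ \ge\ c\lambda^{-\gamma_m}.\tag{17}$$

We shall use the elementary inequality
$$\mathbb E_{\mathbb P}(\tilde T-\tau)^2+\mathbb E_{\mathbb P'}(\tilde T-\tau')^2\ge\tfrac12(\tau-\tau')^2\{1-\mathrm{TV}(\mathbb P,\mathbb P')\}.\tag{18}$$

### 4.2. The case $s\le s_0$

Since $\mathcal F_{s_0}(M)\subset\mathcal F_s(M)$, we may assume $s=s_0$. Choose $m$ with $N_m=ms_0$. Then $\gamma_m=0$, and (14) holds by Proposition 1.

By (17), there are two sign configurations with $T(f_\varepsilon)-T(f_{\varepsilon'})\ge c$, while $\|f_\varepsilon-f_{\varepsilon'}\|_\infty\le C\lambda^{-s_0}$. Keep $n$ fixed, let $\lambda\to\infty$ and apply (18). This proves (a).

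### 4.3. The case $s>s_0$, $\beta=1/2$

Let $m$ minimize $\beta_m$ over $2\le m\le d+1$. By (5), $\gamma_p\ge\beta_mb_p>\gamma_m$ for $p>m$, so (14) holds.

By (17), $T$ is not constant on the convex set of smooth members of $\mathcal F_s(M)$. Along some segment in this set it therefore has a nonzero derivative at an interior point. Compare this point with a point of the segment at distance $cn^{-1/2}$. The densities are bounded below, so the two sample laws are within total variation $1/2$ when $c$ is small. Then (18) gives $R_n\ge cn^{-1/2}$.

### 4.4. The case $s>s_0$, $\beta<1/2$

Choose $m$ as in Section 4.3, so that $\beta=\beta_m$, and take $\lambda=\lceil n^{1/b_m}\rceil$. For $1\le p<m$,
$$\gamma_m-\gamma_p\le\beta(b_m-b_p)<d/2,$$
while $\gamma_p\ge\gamma_m$ for $p\ge m$. By (16) and independence, the standard deviation of $T(f_\varepsilon)$ under either prior is at most
$$C\lambda^{-d/2}\max_p\lambda^{-\gamma_p}=o(\lambda^{-\gamma_m}).$$

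Let $\mathbb P_\pm$ be the laws of the data under the two priors. Lemma 4 of the Appendix gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$ for small $\kappa$. By (17), (18) and the triangle inequality in $L_2$,
$$R_n+o(\lambda^{-\gamma_m})\ge c\lambda^{-\gamma_m}.$$
Since $\lambda^{-\gamma_m}\asymp n^{-\beta}$, Theorem 2 is proved. $\square$

## 5. Examples

The assumptions of Corollary 1 remain in force.

*Dimension one.* For every $\varphi$ and every $q$, we have $s_0=N_2/2$. For $s>s_0$, the rate is $n^{-1/2}+n^{-(4s-2N_2)/(4s+1)}$.

*Nondegenerate integrands.* Suppose that, for some $a,a'$,
$$\sum_{|\alpha|=|\alpha'|=k}\frac{\partial^2\varphi}{\partial z_{(a,\alpha)}\,\partial z_{(a',\alpha')}}\,\xi^{\alpha+\alpha'}\not\equiv0.$$
The test functions used for (4) then make $T''$ of order $\lambda^{2k}$, so $N_2=2k$. By (iii) and the monotonicity of $m/b_m$, we have $s_0=k$, and $\beta_m\ge\beta_2$ for $m\ge2$ and $s>k$. The rate is
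$$n^{-1/2}+n^{-4(s-k)/(4s+d)}\qquad\text{for all }s>k\text{ and all }d.$$
This covers entropy, Fisher information and their two-sample versions. It includes the range $k<s<d/4$, where the remainder $n^{-3(s-k)/(2s+d)}$ of a second-order expansion is too large.

*The Monge–Ampère energy.* Let $T(f)=\int f\det\nabla^2f$. The cofactor matrix of a Hessian is divergence free, so $\mathcal E=(d+1)\det\nabla^2f$. Hence $N_m=2m-2$ for $2\le m\le d+1$, and
$$s_0=\frac{2d}{d+1},\qquad\beta_m=\frac{m(s-2)+2}{2s+d-d/m}.\tag{19}$$

**Proposition 2.** *For this functional and each $m\in\{2,\dots,d+1\}$, there is a nonempty open interval of values $s\in(2,2+d/4)$ on which $\beta_m<\beta_p$ for every other $p\in\{1,\dots,d+1\}$.*

*Proof.* For $s>2$, the expression for $\beta_m$ in (19) is a strictly convex function of $1/m$ divided by a positive affine one. Therefore
$$\beta_m<\max(\beta_{m'},\beta_{m''})\qquad\text{if }m'<m<m''.\tag{20}$$
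At $s=2$, the sequence $(\beta_m)$ is strictly decreasing. By continuity, this settles $m=d+1$. At $s=2+d/4$, we have $\beta_1=\beta_2=1/2$, so (20) shows that the sequence is strictly increasing from $m=2$ on.

For $2\le m\le d$, there is thus a largest $s\in(2,2+d/4)$ at which $\beta_m=\beta_{m+1}$. By (20), all other $\beta_p$ are strictly larger there. Immediately to the right of this point, $m$ is the only minimizer. $\square$

All these intervals lie in the range $s>2$, where $T$ is classically defined. For $d=2$, the complete picture is as follows, with $s_1=(11+\sqrt{217})/12\approx2.14$.

| Regularity | Minimax rate | Decisive variation |
|---|---|---|
| $s\le4/3$ | no uniform consistency | third |
| $4/3<s\le s_1$ | $n^{-(9s-12)/(6s+4)}$ | third |
| $s_1\le s\le5/2$ | $n^{-(2s-2)/(2s+1)}$ | second |
| $s\ge5/2$ | $n^{-1/2}$ | first |

*Curvature integrals.* Let $H_l$ be the $l$th elementary symmetric function of the principal curvatures of the graph of $f$. Let $T(f)=\int H_l\,dA$, where $dA$ is surface area and $0\le l\le d-1$.

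By Reilly (1973), the first variation of this integral under a normal speed $h$ is $-(l+1)\int hH_{l+1}\,dA$, for a suitable orientation. A vertical variation $u$ has $h\,dA=u\,dx$, so $\mathcal E=-(l+1)H_{l+1}$. This is a nonzero homogeneous polynomial of degree $l+1$ in $\nabla^2f$, with coefficients depending on $\nabla f$.

Thus $N_m=2m-2$ for $m\le l+2$. For larger $m$, we have $N_m\le m+l$, so $N_m/m\le N_{l+2}/(l+2)$ and these orders play no role. We conclude that $s_0=2(l+1)/(l+2)$, and that $\beta$ is the minimum of the exponents in (19) over $1\le m\le l+2$. Surface area has the classical rate, and each further degree of curvature adds one regime.

## 6. Extensions

*Densities that may vanish.* In Sections 2.2 and 3, the lower bound on $f$ serves only to keep the approximations inside the domain of $\varphi$. If $\varphi$ is a polynomial in $z$, we may omit it, together with the positivity check in Definition 2. Corollary 1 then holds on the larger class of all densities with $\|f_a\|_{(s)}\le M$.

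*Euclidean space.* Let the densities be defined on $\mathbb R^d$, and let $\varphi(x,\cdot)$ vanish for $x$ outside a compact set $K$. Suppose that they have norm at most $M$ in $B^s_{\infty\infty}(\mathbb R^d)$ and are at least $1/M$ on a fixed bounded open neighborhood $V$ of $K$. Corollary 1 remains true for large $M$.

To see this, embed $V$ in a large torus and take $\omega\in C_c^\infty(V)$, with $0\le\omega\le1$ and $\omega=1$ near $K$. Then $T(f)=T(\omega f+1-\omega)$. Apply Section 3 to $\omega f+1-\omega$, replacing each empirical measure $\mu$ by $\omega\mu+(1-\omega)\,dx$. The argument does not use that the total mass is one, and its variance and Hoeffding bounds are unchanged. The construction of Section 4 is local and applies as it stands.

Adaptation to unknown $s$, and domains with a boundary on which $\varphi$ does not vanish, are not treated here.

## APPENDIX

### A.1. Bounds on one block

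We condition on a pilot sample in $\Omega$, as in Section 3.

**Lemma 2.** *For $2\le m\le Q$ and every $\mathbf j$,*
$$|B_m(\mathbf j)|\le CA(\mathbf j),\qquad\big\{\mathbb E(\hat B_m(\mathbf j)-B_m(\mathbf j))^2\big\}^{1/2}\le CA(\mathbf j)\sum_{r=1}^m\rho_r(\mathbf j).$$

*Proof.* The first bound follows from (3), (8) and (10).

Let $\zeta^l$ be the difference between the $l$th argument of $\hat B_m(\mathbf j)$ and that of $B_m(\mathbf j)$. The $\zeta^l$ are independent. Each is obtained from centered empirical measures by a Fourier multiplier with symbol bounded by $1$. For $l\ge2$, this symbol is supported in $\{|\xi|\le2^{j_l+1}\}$. Since $f$ is bounded, Parseval's identity gives, for $l\ge2$ and deterministic $h\in L_2$,
$$\mathbb E|D^v\zeta^l(x)|^2\le\frac Cn2^{j_l(2|v|+d)},\tag{21}$$
$$\mathbb E\Big(\int h\,D^v\zeta^l\Big)^2\le\frac Cn2^{2j_l|v|}\|h\|_2^2 .\tag{22}$$
Inequality (22) also holds for $l=1$ and $|v|=0$.

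Expand $\hat B_m(\mathbf j)-B_m(\mathbf j)$ by multilinearity and (3). Each term has $\zeta^l$ in the slots of a nonempty set $U\subset\{1,\dots,m\}$, and the true arguments in the other slots. Let $i=\min U$ and $r=|U|$.

Condition on all groups except the $i$th, and apply (22) with $h$ equal to the product of the remaining factors. Then bound $\mathbb E\|h\|_2^2$ using independence, (21) for $l\in U\setminus\{i\}$, and (10) for $l\notin U$. Note that $1\notin U\setminus\{i\}$. The root mean square of the term is at most
$$C\|\mathcal E_{a;v_2\dots v_m}(\cdot,Dg)\|_\infty\prod_{l=1}^m2^{j_l(|v_l|-s)}\ \times\ n^{-r/2}\,2^{sj_i}\prod_{l\in U\setminus\{i\}}2^{(s+d/2)j_l}.$$
The first factor is at most $CA(\mathbf j)$, by (8). The second is at most $\rho_r(\mathbf j)$, because the levels are nonincreasing. $\square$

### A.2. Summation over the blocks

**Lemma 3.** *For $2\le r\le m\le Q$,*
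$$\sum_{\mathbf j}A(\mathbf j)\min(1,\rho_1)\le Cn^{-\beta}2^{-\theta c_2j_0},\qquad\sum_{\mathbf j}A(\mathbf j)\min(1,\rho_r)\le Cn^{-\theta}.$$

*Proof.* Since $2\beta\le1$, we have $\min(1,\rho_1)\le\rho_1^{2\beta}=n^{-\beta}2^{\beta c_1j_1}$. As $\beta\le\theta$, the first sum is at most
$$n^{-\beta}\prod_{l=2}^m\ \sum_{j_l\ge j_0}2^{-\theta c_lj_l},$$
which gives the first bound.

For the second bound, sum first over $j_{r+1},\dots,j_m$. These levels do not appear in $\rho_r$, so this costs a constant factor. Put $x_l=j_l-j_{l+1}\ge0$ for $2\le l<r$, and $x_r=j_r$. Since $s+(l-1)(s+d/2)=lb_l/2$, we have
$$\rho_r=2^{rZ/2},\qquad Z=\sum_{l=2}^r\frac lr\,b_lx_l-\log_2n.$$
Also,
$$\sum_{l=1}^rc_lj_l=\sum_{l=2}^rb_lx_l=\log_2n+Z+\sum_{l=2}^{r-1}\Big(1-\frac lr\Big)b_lx_l .$$
The second sum is therefore at most
$$Cn^{-\theta}\sum_{x_2,\dots,x_{r-1}\ge0}2^{-\theta\sum_{l=2}^{r-1}(1-l/r)b_lx_l}\ \sum_{x_r}2^{-\theta Z}\min(1,2^{rZ/2}).$$
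As $x_r$ varies, $Z$ runs through an arithmetic progression of step $b_r$. Since $0<\theta<1\le r/2$, the inner sum is uniformly bounded. The outer sum is a convergent geometric series. $\square$

### A.3. Distance between the mixtures

Write $H^2(\mathbb P,\mathbb P')=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'})^2$, so that $\mathrm{TV}\le H$.

**Lemma 4.** *In the construction of Section 4.1, if $\lambda\ge n^{1/b_m}$ and $\kappa$ is small, then $H^2(\mathbb P_+,\mathbb P_-)\le C\kappa^{2m}$, with $C$ independent of $\kappa$.*

*Proof.* The perturbations do not change the mass of any cube. So the allocation of the observations to the cubes has the same law under $\mathbb P_+$ and $\mathbb P_-$. Given this allocation, different cubes are independent. Hence $H^2$ is at most the sum over $I$ of the expected conditional squared distances $H_I^2$.

Fix a cube $I$ containing $\nu$ observations $Y_1,\dots,Y_\nu$. If $Y_i$ comes from sample $a$, put
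$$W_i=\big(\delta\psi^l_{I,a}(Y_i)/f^0_a(Y_i)\big)_{l\le m}.$$
Under the conditional law given by $f^0$, the $W_i$ are independent, centered and bounded by $C\delta$. With respect to this law, the two mixtures have densities $L_0\pm L_1$, where
$$L_0=\mathbb E_\varepsilon\prod_i(1+\varepsilon\cdot W_i),\qquad L_1=\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_m\prod_i(1+\varepsilon\cdot W_i)\Big],$$
and $\varepsilon$ is uniform on $\{-1,1\}^m$. Thus $H_I^2\le2\mathbb E(L_1^2/L_0)$.

Jensen's inequality and the bound $\log(1+y)\ge y-y^2$, valid for $|y|\le1/2$, give $L_0\ge\exp(-C\nu\delta^2)$. Next, with $\Gamma_i=\mathbb EW_iW_i^\top$ and $\varepsilon'$ an independent copy of $\varepsilon$,
$$\mathbb EL_1^2=\mathbb E_{\varepsilon,\varepsilon'}\Big[\prod_{l=1}^m\varepsilon_l\varepsilon_l'\ \prod_{i=1}^\nu(1+\varepsilon^\top\Gamma_i\varepsilon')\Big].$$
Expand the last product. A term with fewer than $m$ factors $\varepsilon^\top\Gamma_i\varepsilon'$ has degree less than $m$ in $\varepsilon$, so it contributes zero. Therefore
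$$\mathbb EL_1^2\le\sum_{l\ge m}\binom\nu l(C\delta^2)^l\le\binom\nu m(C\delta^2)^m(1+C\delta^2)^{\nu-m}.$$
It follows that $H_I^2\le C\delta^{2m}\binom\nu my^{\nu-m}$, with $y=\exp(C\delta^2)$.

The count $\nu$ is a sum of $qn$ independent Bernoulli variables with parameters at most $C\lambda^{-d}$. Summing over the subsets of $m$ observations gives
$$\mathbb E\Big[\binom\nu my^{\nu-m}\Big]\le(Cn\lambda^{-d})^m\exp(Cn\lambda^{-d}\delta^2).$$
The exponential is bounded, because $b_m<2s+d$. Summing over at most $\lambda^d$ cubes, we obtain
$$H^2(\mathbb P_+,\mathbb P_-)\le C\lambda^d(n\lambda^{-d}\delta^2)^m=C\kappa^{2m}(n\lambda^{-b_m})^m\le C\kappa^{2m}.\qquad\square$$
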